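# How to Combine Stable Models: A Short Proof of the Program Decomposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable model of a logic program can often be built in two stages: solve the rules that mention only atoms from a set $S$, then substitute the result into the program and solve what remains. Ben-Eliyahu-Zohary's program decomposition theorem says that every outcome of this process is a stable model, provided that the program is head-cycle-free and $S$ is a generalized splitting set.

We prove the theorem directly from the definition of a stable model, in two short cases and without induction. The proof uses neither hypothesis, so it covers every propositional disjunctive program and every set of atoms. As in the original theorem, the process may miss some stable models. We also give a short proof that a minimum-size nonempty splitting set of a finite program can be computed in polynomial time, and in fact in linear time.

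## 1 Introduction

In Answer Set Programming, a problem is written as a logic program whose stable models are its solutions. Stable models are expensive to compute, so it pays to work on one part of a program at a time. The classical tool for this is the Splitting Set Theorem of Lifschitz and Turner [9]. It applies when a set of atoms, called a splitting set, is defined independently of all the other atoms.

Many programs have no useful splitting set. Ben-Eliyahu-Zohary [2] therefore introduced the weaker notion of a *generalized splitting set*, and proved a decomposition theorem for such sets in head-cycle-free (HCF) programs [2, Theorem 6.3]. Her proof first shows that the combined solution is a model. It then uses a characterization of the stable models of HCF programs by derivations [1], and runs two inductions to carry derivations from the two parts to the whole program.

This paper addresses two questions. The main one is, what does the decomposition theorem depend on? We show that the definition of a stable model is enough. A subset of the combined solution either omits an atom of the first-stage solution or contains all of them. The first stage settles the former case, and the second stage settles the latter. No assumption on the program or on the set of atoms is needed.

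The second question concerns the other result of [2], that a smallest nonempty splitting set can be found in polynomial time [2, Proposition 4.1]. Does this require a state-space search? We show that reachability in one graph suffices, and that the time can be made linear.

## 2 Preliminaries

### 2.1 Disjunctive Logic Programs and Stable Models

A *program* $\mathcal P$ is a set of propositional rules

$$r:\quad H\leftarrow B^+,\ \mathit{not}\ B^-,$$

where the head $H$, the positive body $B^+$ and the negative body $B^-$ are sets of atoms. The head is read as a disjunction. Any of the three sets may be empty, so integrity rules are included. We write $\mathrm{Lett}(\mathcal P)$ for the set of atoms occurring in $\mathcal P$.

For a set of atoms $M$, the *reduct* $\mathcal P^M$ contains $H\leftarrow B^+$ for each rule of $\mathcal P$ with $B^-\cap M=\emptyset$. Say that a pair $(N,M)$ of sets of atoms *violates* $r$ if

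$$H\cap N=\emptyset,\qquad B^+\subseteq N,\qquad B^-\cap M=\emptyset. \tag{1}$$

Then $N$ is a model of $\mathcal P^M$, written $N\models\mathcal P^M$, exactly when $(N,M)$ violates no rule of $\mathcal P$.

**Definition 2.1 (Stable Model [6]).** A set $M$ is a *stable model* of $\mathcal P$ if it is a minimal model of $\mathcal P^M$. In other words,

$$\text{for every } N\subseteq M:\qquad N\models\mathcal P^M\iff N=M. \tag{2}$$

Condition (1) depends only on the atoms that occur in $r$. In particular, every stable model of $\mathcal P$ is a subset of $\mathrm{Lett}(\mathcal P)$.

### 2.2 Splitting Sets

For a set of atoms $S$, let $\mathcal P_S$ consist of the rules of $\mathcal P$ whose atoms all lie in $S$. For a rule $r$, let $r-S$ be the rule obtained by erasing the atoms of $S$ from $H$, $B^+$ and $B^-$.

Given $X\subseteq S$, the procedure Reduce of [2] makes the atoms of $X$ true and those of $S-X$ false. It *keeps* a rule $r$ exactly when

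$$H\cap X=\emptyset,\qquad B^+\cap S\subseteq X,\qquad B^-\cap X=\emptyset, \tag{3}$$

and it returns

$$\mathrm{Reduce}(\mathcal P,X,S-X)=\{\,r-S : r\in\mathcal P\text{ is kept}\,\}.$$

The remaining notions play no part in the main proof.

**Definition 2.2 (Splitting Sets [9, 2]).** A set $S\subseteq \mathrm{Lett}(\mathcal P)$ is a *splitting set* if it contains all the atoms of every rule whose head meets $S$. It is a *generalized splitting set* (*g-splitting set*) if it contains all the body atoms of every such rule.

The *dependency graph* of a program has an arc from each body atom of a rule to each head atom of that rule. The program is *HCF* if no two distinct atoms of one head lie in the same strongly connected component of this graph.

**Example 2.3 (Running Example).** Let $\mathcal P$ consist of the following rules.

1. $a\leftarrow \mathit{not}\ b$
2. $b\leftarrow \mathit{not}\ a$
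3. $c\mid d\leftarrow a$
4. $c\leftarrow d$
5. $d\leftarrow c$
6. $a\leftarrow c$
7. $e\leftarrow \mathit{not}\ d$

Rules 3–5 show that $\mathcal P$ is not HCF. Rule 6 shows that $\{a,b\}$ is not a g-splitting set.

## 3 Removing the splitting set condition

Theorem 6.3 of [2] is the special case of the next theorem in which $\mathcal P$ is HCF and $S$ is a g-splitting set.

**Theorem 3.1 (program decomposition).** *Let $\mathcal P$ be any program and $S$ any set of atoms. If $X$ is a stable model of $\mathcal P_S$ and $Y$ is a stable model of $\mathcal P'=\mathrm{Reduce}(\mathcal P,X,S-X)$, then $M=X\cup Y$ is a stable model of $\mathcal P$.*

*Proof:* All atoms of $\mathcal P_S$ lie in $S$ and no atom of $\mathcal P'$ does, so $X\subseteq S$ and $Y\cap S=\emptyset$. We check (2) for an arbitrary subset $N=X'\cup Y'$ of $M$, where $X'\subseteq X$ and $Y'\subseteq Y$.

**Case $X'\neq X$.** Since $X$ is stable, $(X',X)$ violates some rule of $\mathcal P_S$. The pair $(N,M)$ agrees with $(X',X)$ on $S$, so it violates the same rule. Both sides of (2) are therefore false.

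**Case $X'=X$.** For a rule $r\in\mathcal P$, read (1) separately on the atoms inside $S$ and on those outside $S$. Inside $S$ it is (3), which says that $r$ is kept. Outside $S$ it says that $(Y',Y)$ violates $r-S$. Hence

$$X\cup Y'\models\mathcal P^{X\cup Y}\iff Y'\models(\mathcal P')^{Y}. \tag{4}$$

Since $Y$ is stable, the right side holds exactly when $Y'=Y$, that is, when $N=M$. $\square$

**Example.** Take $S=\{a,b\}$ in Example 2.3. Then $\mathcal P_S$ consists of Rules 1 and 2, and its stable models are $\{a\}$ and $\{b\}$.

For $X=\{a\}$ we get
$$\mathcal P'=\{\,c\mid d\leftarrow\ ;\ \ c\leftarrow d;\ \ d\leftarrow c;\ \ e\leftarrow\mathit{not}\ d\,\},$$
with stable model $\{c,d\}$. For $X=\{b\}$ we get
$$\mathcal P'=\{\,c\leftarrow d;\ \ d\leftarrow c;\ \ \leftarrow c;\ \ e\leftarrow\mathit{not}\ d\,\},$$
with stable model $\{e\}$. So $\{a,c,d\}$ and $\{b,e\}$ are stable models of $\mathcal P$, although both hypotheses of the original theorem fail. $\square$

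Neither Theorem 3.1 nor the original theorem asserts that all stable models arise in this way, and that would be false. The program $\{a\mid b\leftarrow\}$ is HCF and has the g-splitting set $S=\{a\}$. Here $\mathcal P_S$ is empty, so the two stages produce $\{b\}$ and miss $\{a\}$. Equivalence (4) tells us exactly which stable models are found.

**Corollary 3.2.** *The sets $X\cup Y$ obtained in Theorem 3.1 are exactly the stable models $M$ of $\mathcal P$ for which $M\cap S$ is a stable model of $\mathcal P_S$.*

*Proof:* Every set obtained has this property, by Theorem 3.1 and because $(X\cup Y)\cap S=X$. Conversely, given such an $M$, put $X=M\cap S$ and $Y=M-S$. The derivation of (4) used only $X\subseteq S$, $Y\cap S=\emptyset$ and $Y'\subseteq Y$. Since $M$ is stable, the left side of (4) holds exactly when $Y'=Y$. So $Y$ is a stable model of $\mathcal P'$. $\square$

When $S$ is a splitting set, the Splitting Set Theorem [9] guarantees that no stable model is missed. The splitting set condition is needed only for that guarantee.

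## 4 Computing a minimum-size Splitting Set by reachability

We now turn to the second question. Let $\mathcal P$ be a finite program with at least one atom. Build a directed graph $G$ whose nodes are the atoms of $\mathcal P$ and the rules with nonempty heads. Each such rule has an arc *from* every atom of its head and an arc *to* every atom occurring in it. The size of $G$ is linear in the size of $\mathcal P$. Let $R(a)$ be the set of atoms reachable from the atom $a$, including $a$ itself.

**Proposition 4.1.** *A minimum-size nonempty splitting set of $\mathcal P$ can be computed in time linear in the size of $\mathcal P$.*

*Proof:* By Definition 2.2, a set of atoms is a splitting set exactly when it is closed under the paths atom $\to$ rule $\to$ atom of $G$. So $R(a)$ is the least splitting set containing $a$, and a smallest set of the form $R(a)$ solves the problem. One traversal of $G$ per atom finds it, which already gives the polynomial bound of [2].

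For the linear bound, call a strongly connected component of $G$ a *sink* if no arc leaves it. Every rule node has an arc to an atom, so every sink contains an atom $b$, and its set of atoms is then $R(b)$. Every atom $a$ reaches some sink, and $R(a)$ contains the atoms of that sink. It therefore suffices to return the atoms of a sink with the fewest atoms. The strongly connected components of a directed graph can be computed in linear time [10]. One more pass over $G$ identifies the sinks and counts their atoms. $\square$

If the set returned is $\mathrm{Lett}(\mathcal P)$, the program has only the two trivial splitting sets. Otherwise the output is a nontrivial splitting set of minimum size.

**Example.** In Example 2.3, the only sink consists of the atoms $a,b,c,d$ and Rules 1–6. So the smallest nonempty splitting set is $\{a,b,c,d\}$. $\square$

## 5 Related Work

We discuss the earlier proof of the decomposition theorem, the sources of the ideas used here, and other ways of weakening the splitting set condition.

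The closest work is [2]. Its proof applies the characterization of Ben-Eliyahu and Dechter [1] to each of $\mathcal P_S$, $\mathcal P'$ and $\mathcal P$, and this is where the HCF assumption enters. Working with minimality directly removes that characterization and both inductions. Writing stability as the single equivalence (2) also removes the separate check that $M$ is a model, which becomes the instance $N=M$ of our second case. Our comparisons refer to the 2021 text. There appears to be a later journal version, of which we have seen only the opening.

Cutting a candidate smaller model along $S$ is not a new idea. It underlies the splitting results of Lifschitz and Turner [9] and of Eiter, Gottlob and Mannila [5]. Ben-Eliyahu-Zohary, Angiulli, Fassetti and Palopoli [3, 4] use the same two-stage construction for minimal models of positive theories, with $S$ a source of the dependency graph and without an HCF assumption. Reasoning with pairs $(N,M)$ is familiar from Turner's SE-models [11]. Our contribution is the observation that these elementary ideas prove the theorem of [2] outright, with default negation present and with no condition on $S$.

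Janhunen, Oikarinen, Tompits and Woltran [7] prove a module theorem that lets modules share disjunctive rules. Their instantiation of input atoms is the same operation as Reduce, and their Proposition 3.4 is the counterpart of (4) for classical models. The module theorem describes all stable models, but its proof there goes through completion and loop formulas. It also excludes positive cycles between modules, such as the one through $a$ and $c$ in Example 2.3. Ji, Wan, Huo and Yuan [8] extend the full Splitting Set Theorem to arbitrary sets of atoms, at the price of introducing new atoms. Theorem 3.1 introduces none, and recovers only the stable models described in Corollary 3.2.

The idea behind Section 4 appears in [2, Section 2.3], where it is noted that joining the atoms of each head by arcs makes every source component a splitting set. That route is set aside there out of concern that the graph could be exponentially large. However, a directed graph on $n$ atoms has at most $n^2$ arcs, and the standard device of giving each rule its own node makes the size linear.

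## 6 Conclusions

The program decomposition theorem follows from the definition of a stable model by a single case distinction. It holds for every propositional disjunctive program and every set of atoms. The choice of the set affects which stable models the two stages find, but whatever they find is a stable model. When all stable models are wanted, a classical splitting set can be used, and for a finite program a smallest nonempty one can be computed in linear time.
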